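# The Price of Narrowing a Neural Network: Width Efficiency beyond Parameter Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Pu, Wang, Hu and Wang asked whether some wide ReLU networks can be realized by narrow ones only at a substantially larger size. Their lower bound counts parameters. It shows that reducing the width from $W$ to $w$ can multiply the depth by about $(W/w)^2$, a trade that leaves the number of parameters unchanged. Their experiments, at depth 3, suggested that this is tight up to a constant factor. We show that it is not tight in general. For every $w\le W$, there are networks of width $W$ whose depth must be multiplied by $\Omega((W/w)^4)$ to reach width $w$. We also construct a network with $N$ nonzero parameters that needs $N^{2-o(1)}$ parameters at any constant width. The bounds hold in every input dimension and rule out arbitrarily accurate approximation as well as exact realization. The narrow network may have unbounded real weights and any o-minimal activation, such as ReLU, tanh or GELU. The proof introduces an invariant, built from derivatives with respect to the weights, that detects how much information a network carries between layers.

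## 1 Introduction

A fixed budget of parameters can be spent on a few wide layers or on many narrow ones. One side of this choice is well understood: some deep networks become exponentially larger when they are made shallow [8][19]. Lu et al. [12] began the study of the other side, which they named *width efficiency*. With size measured by the number of parameters, the basic question is the following.

*Can a wide network be substantially smaller than every narrow network that computes the same function?*

Theorem 4 of [12] gives a ReLU network of width $2k^2$ and depth 3 that has positive distance from all networks of width $k^{3/2}$ and depth $k+2$ with weights in a given bounded range. The proof observes that these narrow networks have too few degrees of freedom. Such an argument can only exclude networks that are *smaller* than the target. It leaves open the possibility that narrowing costs only a constant factor in size. The experiments of [12] point in this direction, and so do the exact conversions now known for depths 2 and 3 [5][18][20].

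We show that narrowing has a polynomial cost once the wide network has more layers. A narrow network meets its parameters in a fixed order and remembers only a few real numbers as it goes. If the input decides which parameters have to be multiplied together, it seems that each parameter must be stored many times. The difficulty is that the narrow network need not store the original parameters at all: each of its weights can be an arbitrary function of all of them. We prove that no such recoding removes the cost.

The paper contains three results.

- **A fourth-power lower bound.** Some ReLU networks of width $W$ and depth $L$, which have $O(LW^2)$ parameters, need $\Omega\big(LW^2\min\{W^2,L/\log L\}/w^2\big)$ parameters at width $w$. For $L\ge W^2\log W$, the depth must grow by a factor $\Omega((W/w)^4)$.
- **A nearly quadratic lower bound.** Some ReLU networks with $N$ nonzero parameters need $\Omega\big(N^2/(w^2\log^7N)\big)$ nonzero parameters at width $w\le\sqrt N$.
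- **A tradeoff between memory and size.** Both bounds follow from a theorem about any o-minimal computation that reads its parameters one at a time and has few real registers.

### 1.1 Related Work

Much of the work following [12] determines the least width needed for universal approximation [9][10][14]. The obstructions found there occur at widths close to the input or output dimension. Our bounds apply with one input and one output, at widths far above the universal threshold.

The closest work is that of Vardi, Yehudai and Shamir [20]. They approximate a network with $n$ inputs, width $W$ and depth $L$ on most of a bounded domain, using width $O(n)$ and $\tilde O(W^2L^2)$ parameters. The hidden factor includes $\log(1/\epsilon)$, where $\epsilon$ is the error, so narrowing has polynomial cost at any prescribed accuracy. Theorem 4 of [12], like our results, concerns a size that must suffice for *every* accuracy. In that setting [20] gives an exact conversion of width $O(n+L)$ and depth $O(W^{L-1})$. It preserves the order of the parameter count when $L\le3$ and $n$ is fixed. Size-preserving conversions of one hidden layer appear in Daubechies et al. [5] and Stier [18]. To our knowledge, no lower bound exceeding the parameter count was known for widths well above the universal threshold.

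Our method descends from the dimension argument of Shoup and Smolensky [16] and its use by Raz [15]; see also [11]. That argument bounds the span of all products of certain quantities by counting monomials, and it was developed for circuits of small depth. We apply it to derivatives with respect to the weights, after a change of variables that makes it effective at any depth. Lower bounds for oblivious algebraic branching programs, such as [1], also exploit a fixed reading order, but each step there reads one of the original variables. We also use digit extraction in the style of [3], Beneš switching networks [4], and a linear independence result for permutations from Baik and Rains [2], which we reprove.

Section 2 fixes notation. Section 3 states the two lower bounds and describes the hard networks. Section 4 presents the general tradeoff, and Section 5 concludes. Complete proofs are in the Appendix.

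## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$ and $x^+=\max(x,0)$. Logarithms are to base 2, and $\mathbf 1[\cdot]$ is the indicator of a condition.

A *$\sigma$-network* $\mathscr B$ alternates affine maps with coordinatewise applications of an activation $\sigma:\mathbb R\to\mathbb R$. It ends with an affine map and computes a function $F_{\mathscr B}:\mathbb R^n\to\mathbb R$. Its *depth* is the number of affine maps, its *width* is the largest number of neurons in a hidden layer, and its *size* is the number of nonzero weights and biases. Weights are arbitrary real numbers.

We measure error by
$$\operatorname{dist}(f,g)=\int_{[0,1]^n}\min\{1,|f-g|\}\,dx .$$
If $\operatorname{dist}(f,g)\ge\epsilon$, then $\int_{\mathbb R^n}|f-g|\ge\epsilon$ and $\int_{\mathbb R^n}(f-g)^2\ge\epsilon^2$. Our lower bounds therefore hold for both error measures used in [12].

An *o-minimal structure* on the real field is a collection of subsets of $\mathbb R,\mathbb R^2,\dots$, called *definable*, with the following properties. It contains the semialgebraic sets, and it is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is.

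We call an activation *tame* if it is definable in some o-minimal structure. ReLU and leaky ReLU are tame because they are semialgebraic. The sigmoid, tanh, softplus and SiLU are tame by [21], and GELU is tame by [17]. A reader interested only in ReLU may read "semialgebraic" for "definable" throughout. Some restriction on $\sigma$ is necessary, since for certain activations networks of one fixed size are dense [13].

## 3 Width Efficiency beyond Parameter Counting

Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\sigma$ be tame, let $n\ge1$, and let $W,L\ge C$ be integers. Put $K=\min\{W^2,\,L/\log L\}$. There exist a ReLU network $\mathscr A$ on $\mathbb R^n$, of width at most $W$, depth at most $L$ and size at most $2LW^2$, and a number $\epsilon>0$, such that the following holds for every integer $1\le w\le W$. If a $\sigma$-network $\mathscr B$ of width at most $w$ satisfies $\operatorname{dist}(F_{\mathscr A},F_{\mathscr B})<\epsilon$, then*
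$$\operatorname{size}(\mathscr B)\ \ge\ c\,LW^2\cdot\frac{K}{w^2}
\qquad\text{and}\qquad
\operatorname{depth}(\mathscr B)\ \ge\ c\,L\Big(\frac Ww\Big)^2\cdot\frac K{w^2}.$$

Parameter counting can give at most the first factor in each bound. The gain is $K/w^2$, and it has three consequences.

1) For $L\ge W^2\log W$, the narrow network has depth $\Omega(L(W/w)^4)$. This beats parameter counting for all $w$ up to a constant fraction of $W$.

2) Take $L=\lceil W^2\log W\rceil$. The wide architecture has $N=\Theta(LW^2)$ parameters, even if zero weights are counted. At constant width, the size must be $\Omega(N^{3/2}/\sqrt{\log N})$.

3) For $L\le W^2$ and constant $w$, the size must be $\Omega(L^2W^2/\log L)$. The loss is therefore polynomial already at depth $L=W^\delta$, for any fixed $\delta>0$.

We now describe $\mathscr A$ informally. It keeps a vector $y\in\mathbb R^r$ with $r\approx W/4$, and it consists of $m\approx L/4$ blocks of four layers. Block $\ell$ stores an $r\times r$ matrix $a^{(\ell)}$. It reads four digits $\lambda,k,j,\mu\in[r]$ of the input and executes
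$$y_\mu\ \leftarrow\ y_\mu+a^{(\ell)}_{jk}\,y_\lambda .$$
The digits $j,k$ select a parameter and account for the usual factor $W^2$. The digits $\lambda,\mu$ decide which earlier and later parameters it is multiplied with, and they account for the second factor $W^2$. Almost every choice of the matrices in a fixed box gives a hard network. The hard choices form an open set, so the weights can be taken rational.

If the wide network is charged only for its nonzero weights, the separation is larger.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\sigma$ be tame, let $n\ge1$, and let $N\ge C$. There exist a ReLU network $\mathscr A$ on $\mathbb R^n$ of size at most $N$, and a number $\epsilon>0$, such that the following holds for every integer $1\le w\le\sqrt N$. If a $\sigma$-network $\mathscr B$ of width at most $w$ satisfies $\operatorname{dist}(F_{\mathscr A},F_{\mathscr B})<\epsilon$, then*
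$$\operatorname{size}(\mathscr B)\ \ge\ \frac{c\,N^2}{w^2\log^7N}.$$

This network carries $R$ numbers in parallel. It multiplies them by stored weights, permutes them as the input directs, repeats this about $\log R$ times, and outputs their sum. A narrow network could follow the $R$ numbers one at a time, passing over all the weights for each. The proof shows that, at constant width, no choice of weights does essentially better.

## 4 Memory vs. Size

The proofs use only one property of narrow networks, which we now isolate.

A *tame program* with $v$ registers and $S\ge1$ steps consists of maps $\psi_1,\dots,\psi_S:\mathbb R\times\mathbb R^v\times\mathbb R\to\mathbb R^v$, all definable in one o-minimal structure. On input $x\in\mathbb R$, with parameters $\theta\in\mathbb R^S$, it computes
$$z_0=0,\qquad z_i=\psi_i(x,z_{i-1},\theta_i).$$
Its output $G_\theta(x)$ is the first coordinate of $z_S$. The maps $\psi_i$ may be discontinuous and arbitrarily complicated, and each of them sees the input. A network of width $w$ and size $S$ is such a program with $2w$ registers and $S$ steps. This remains true if it has residual connections or connections from the input to every layer.

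Next we define the invariant. Let $Q$ be a finite set, and multiply vectors in $\mathbb R^Q$ coordinatewise. For a map $f$ into $\mathbb R^Q$ that is $C^m$ near $a\in\mathbb R^p$, put
$$H_m(f,a)=\dim\operatorname{span}\Big\{\partial^{\alpha_1}f(a)\cdots\partial^{\alpha_\nu}f(a)\ :\ \nu\ge1,\ \ |\alpha_i|\ge1,\ \ \textstyle\sum_i|\alpha_i|\le m\Big\}.$$
In our applications, $f$ sends the weights of a network to its values at finitely many inputs. Then $H_1$ is the rank of the Jacobian, which is the quantity behind parameter counting. We take $m$ large.

A *polynomial family* is a family $(F_a)_{a\in\Omega}$ of functions on $[0,1]$, indexed by an open box $\Omega\subset\mathbb R^p$, with two properties. First, $F_a(x)$ is continuous in $(a,x)$. Second, there are intervals $I_q\subset[0,1]$ of positive length, for $q\in Q$, and a polynomial map $P:\mathbb R^p\to\mathbb R^Q$ such that
$$F_a(x)=P_q(a)\qquad\text{for all }a\in\Omega,\ x\in I_q .$$

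**Theorem 3.** *Let $(F_a)$ be a polynomial family, and suppose that $H_m(P,0)\ge\Lambda^m$ for some $m\ge1$ and $\Lambda>0$.*

*(a) Consider a tame program with $v$ registers and $S$ steps, where*
$$4ev<\Lambda\qquad\text{and}\qquad S<\frac{m\Lambda}{16e\,v^2}.$$
*Then $\inf_\theta\operatorname{dist}(F_a,G_\theta)>0$ for almost every $a\in\Omega$.*

*(b) Let $\sigma$ be tame, and regard $F_a$ as a function of the first coordinate on $[0,1]^n$. For almost every $a\in\Omega$ there is $\epsilon>0$ with the following property. If $w\ge1$ is an integer with $8ew<\Lambda$, and a $\sigma$-network $\mathscr B$ of width at most $w$ satisfies $\operatorname{dist}(F_a,F_{\mathscr B})<\epsilon$, then*
$$\min\big\{\operatorname{size}(\mathscr B),\ 2w^2\operatorname{depth}(\mathscr B)\big\}\ \ge\ \frac{m\Lambda}{64e\,w^2}.$$

The proof has three parts. By the chain rule, recoding the parameters cannot increase $H_m$. Next, in suitable coordinates each step is the identity until its own parameter is perturbed. A derivative of order $k$ is then a sum of products of at most $k$ local coefficients, however long the program is, and we count these products. Finally, o-minimality turns approximation of values into approximation of derivatives.

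For a constant number of registers, the tradeoff extracts all that the values on the intervals $I_q$ can give. For the family behind Theorem 2 it yields $S=\Omega(R^2\log R)$. A program with two registers, a running product and a running sum, reproduces those values in $R^2\log R$ steps.

Our results have two limits. As in [12], the number $\epsilon$ is not quantified. Also, our bounds are polynomial, so they do not decide whether a size valid for every accuracy can be superpolynomial at large widths. They show that any polynomial upper bound has exponent at least 2 in the number of nonzero parameters. We leave open whether a network of *constant* depth and width $W$ can require size $W^{2+\Omega(1)}$ at every constant width.

## 5 Conclusion

The number of parameters does not determine the cost of narrowing a network. Reducing the width from $W$ to $w$ can multiply the depth by $\Omega((W/w)^4)$, and reducing it to a constant can nearly square the size. Together with depth separation [19], this shows that neither a wide architecture nor a deep narrow one of the same size can always replace the other. Width supplies memory for combining the parameters, and a network that lacks this memory needs more parameters.

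## A Appendix

Sections A.1 and A.2 use Theorem 3. Its proof, in Section A.3, is independent of them.

### A.1 Proof of Theorem 1

We first construct the wide network and then bound its invariant from below.

**Lemma 1.** *Let $r\ge2$ and $M\ge1$. There are intervals $I_q\subset[0,1]$ of positive length, for $q\in[r]^M$, and $M$ consecutive ReLU layers of $2r+1$ neurons on input $x$, with the following property. For each $g\in[M]$ and $s\in[r]$, a fixed affine function of layer $g$ equals $\mathbf 1[q_g=s]$ whenever $x\in I_q$.*

*Proof.* Put $J_s=[\frac{2s-1}{2r+1},\frac{2s}{2r+1}]$ for $s\in[r]$. Choose continuous functions $\kappa,\chi_1,\dots,\chi_r$ on $[0,1]$ that are affine between consecutive multiples of $\frac1{2r+1}$, as follows. The function $\kappa$ maps each $J_s$ increasingly onto $[0,1]$. The function $\chi_s$ equals 1 on $J_s$ and 0 on the other $J_{s'}$.

On $[0,1]$, each of these functions is an affine function of the $2r+1$ neurons $(x-\frac i{2r+1})^+$, $0\le i\le 2r$. Let layer $g$ apply these neurons to the iterate $\kappa^{g-1}(x)$. Let $I_q$ be the set of $x$ with $\kappa^{g-1}(x)\in J_{q_g}$ for all $g$. This is an interval of length $(2r+1)^{-M}$. ∎

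Fix $r\ge2$ and $m\ge1$. Let $Q=[r]^{4m}$, and write its elements as $q=(\lambda_\ell,k_\ell,j_\ell,\mu_\ell)_{\ell\in[m]}$. Let $a=(a^{(1)},\dots,a^{(m)})$ be a tuple of $r\times r$ matrices. Write $E_{\mu\lambda}$ for the matrix units and $\vec 1$ for the all-ones vector, and define
$$P_q(a)=\vec 1^{\,\top}\big(I+a^{(m)}_{j_mk_m}E_{\mu_m\lambda_m}\big)\cdots\big(I+a^{(1)}_{j_1k_1}E_{\mu_1\lambda_1}\big)\vec 1. \tag{1}$$

**Lemma 2.** *There is a polynomial family with $\Omega=(0,1/m)^{mr^2}$ and polynomial map (1), whose members are computed by ReLU networks of width $4r+1$ and depth $4m+2$.*

*Proof.* Start from $y=\vec1$ and apply the factors of (1) in turn. The coordinates of $y$ stay between 0 and $(1+1/m)^m<3$. For $u\in[0,3]$ and $\chi\in\{0,1\}$, one neuron computes the product $\chi u=(u-3+3\chi)^+$.

Place the layers of Lemma 1, with $M=4m$, in layers $1,\dots,4m$. Suppose that the value of $y$ before the $\ell$-th factor is an affine function of layer $4\ell-3$. This holds for $\ell=1$, where $y$ is constant. Give each of the next four layers $r$ neurons that copy $y$. Give them also $r$ further neurons, indexed by $s\in[r]$, which compute respectively
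$$u^1_s=\mathbf 1[\lambda_\ell=s]\,y_s,\qquad u^2_s=\mathbf 1[k_\ell=s]\sum_{s'}u^1_{s'},$$
$$u^3_s=\mathbf 1[j_\ell=s]\,(a^{(\ell)}u^2)_s,\qquad u^4_s=\mathbf 1[\mu_\ell=s]\sum_{s'}u^3_{s'}.$$
For $x\in I_q$, each of these is a product of a bit and a number in $[0,3]$, both affine functions of the preceding layer.

We have $u^4=a^{(\ell)}_{j_\ell k_\ell}E_{\mu_\ell\lambda_\ell}y$. So the new value $y+u^4$ is an affine function of layer $4\ell+1$, which completes the induction. The output layer sums the coordinates of the final vector. The weights depend continuously on $a$. ∎

For a permutation $\pi$ of $[t]$, define a function on $[r]^t\times[r]^t$ by
$$\Delta_\pi(\mu,\lambda)=\prod_{i=1}^t\mathbf 1[\mu_i=\lambda_{\pi(i)}].$$
The linear independence in the next proof is known [2].

**Lemma 3.** *If $1\le t\le r^2/16$, the functions $\Delta_\pi$ span a space of dimension at least $(t/e)^t$.*

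*Proof.* Call $\pi$ *good* if it has no decreasing subsequence of length $r+1$. By the union bound, the fraction of permutations that are not good is at most
$$\binom t{r+1}\frac1{(r+1)!}\le\Big(\frac{e^2t}{(r+1)^2}\Big)^{r+1}\le\frac12 .$$
Hence there are at least $t!/2\ge(t/e)^t$ good permutations.

For good $\pi$, let $\mu^\pi_i\in[r]$ be the length of the longest decreasing subsequence ending at position $i$. Define $\lambda^\pi$ by $\lambda^\pi_{\pi(i)}=\mu^\pi_i$. If $i<i'$ and $\mu_i^\pi=\mu_{i'}^\pi$, then $\pi(i)<\pi(i')$. So $\pi$ maps each level set of $\mu^\pi$ increasingly onto the corresponding level set of $\lambda^\pi$.

It follows that $\pi$ is the lexicographically first permutation $\pi'$ with $\Delta_{\pi'}(\mu^\pi,\lambda^\pi)=1$. The matrix $\big(\Delta_{\pi'}(\mu^\pi,\lambda^\pi)\big)$, indexed by good $\pi,\pi'$ in lexicographic order, is therefore triangular with ones on the diagonal. ∎

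**Lemma 4.** *Let $m=td$, where $t,d$ are positive integers with $t\le r^2/16$ and $t\le2^d$. Then the map (1) satisfies $H_m(P,0)\ge\big(r^2t/(2e)\big)^m$.*

*Proof.* Choose a pair $(j'_\ell,k'_\ell)\in[r]^2$ for each $\ell\in[m]$. Let $\ell_1<\dots<\ell_d$, and differentiate $P_q$ once in each of the variables $a^{(\ell)}_{j'_\ell k'_\ell}$ with $\ell\in\{\ell_1,\dots,\ell_d\}$. Expanding (1) shows that the value at $0$ is
$$\prod_{g=1}^d\mathbf 1\big[(j_{\ell_g},k_{\ell_g})=(j'_{\ell_g},k'_{\ell_g})\big]\ \prod_{g=1}^{d-1}\mathbf 1\big[\mu_{\ell_g}=\lambda_{\ell_{g+1}}\big]. \tag{2}$$

Divide $[m]$ into $d$ consecutive rounds of length $t$. Let $\mu^{(g)},\lambda^{(g)}\in[r]^t$ list the digits $\mu_\ell,\lambda_\ell$ of round $g$. Given permutations $\pi_1,\dots,\pi_{d-1}$ of $[t]$, join position $i$ of round $g$ to position $\pi_g(i)$ of round $g+1$. This partitions $[m]$ into $t$ increasing chains of length $d$. The product of the derivatives (2) over these chains has total order $m$. As a function of $q$, it equals
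$$\prod_{\ell=1}^m\mathbf 1\big[(j_\ell,k_\ell)=(j'_\ell,k'_\ell)\big]\ \prod_{g=1}^{d-1}\Delta_{\pi_g}\big(\mu^{(g)},\lambda^{(g+1)}\big).$$

The factors depend on pairwise disjoint sets of coordinates of $q$, and they can be chosen independently. The span of these products is thus a tensor product. By Lemma 3, its dimension is at least $r^{2m}(t/e)^{t(d-1)}$. The $m$-th root of this number is $r^2(t/e)^{1-1/d}$, which is at least $r^2t/(2e)$ because $t^{1/d}\le2$. ∎

*Proof of Theorem 1.* Put $r=\lfloor (W-1)/4\rfloor$ and $m_0=\lfloor (L-2)/4\rfloor$, and set
$$t=\Big\lfloor\min\Big\{\frac{r^2}{16},\frac{m_0}{\lceil\log m_0\rceil}\Big\}\Big\rfloor,\qquad d=\lfloor m_0/t\rfloor,\qquad m=td .$$
For $C$ large, we have $t\ge1$, and $t$ is at least a constant multiple of $K$. Also $d\ge\log m_0\ge\log t$ and $m_0/2\le m\le m_0$.

The networks of Lemma 2, applied to the first input coordinate, have width at most $W$, depth at most $L$ and size at most $2LW^2$. By Lemma 4, Theorem 3 applies with $\Lambda=r^2t/(2e)$. For $C$ large and $w\le W$,
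$$8ew\le 8e(4r+4)<r^2/(2e)\le\Lambda .$$
Theorem 3(b) now gives $a$ and $\epsilon$ such that every $\mathscr B$ in the statement satisfies
$$\min\big\{\operatorname{size}(\mathscr B),\,2w^2\operatorname{depth}(\mathscr B)\big\}\ \ge\ \frac{mr^2t}{128e^2w^2}.$$
The right side is at least a constant multiple of $LW^2K/w^2$. ∎

### A.2 Proof of Theorem 2

Let $k\ge2$ and $R=2^k$. Let $Q$ be the set of tuples $\pi=(\pi_1,\dots,\pi_{k-1})$ of permutations of $[R]$. For $a\in\mathbb R^{k\times R}$ define
$$P_\pi(a)=\sum_{i=1}^R a_{1,i}\;a_{2,\pi_1(i)}\;a_{3,\pi_2\pi_1(i)}\cdots a_{k,\pi_{k-1}\cdots\pi_1(i)} . \tag{3}$$

**Lemma 5.** *There is a polynomial family with $\Omega=(0,1)^{kR}$ and polynomial map (3), whose members are computed by ReLU networks of size at most $C_1k^4R$, where $C_1$ is an absolute constant.*

*Proof.* We use the theorem of Beneš [4]. There is a fixed sequence of $2k-1$ perfect matchings of $[R]$ such that every permutation of $R$ wires arises by going through the matchings in order and exchanging some of the matched pairs. Thus $\pi$ can be encoded by at most $k^2R$ control bits. Pad the encoding to a length $M$ that is a power of two with $k^2R\le M<2k^2R$. The network has three stages.

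*Reading.* Apply Lemma 1 with $r=2$, identifying the two digits with bits. Let $I_\pi$ be the interval of one chosen encoding of $\pi$. One more neuron per layer performs $X\leftarrow2X+\beta$ for the successive bits $\beta$, starting from $X=0$. This produces the integer whose binary digits are the control bits, using $O(M)$ neurons.

*Unpacking.* The leading bit of an integer $0\le Y<2^j$, written with $j$ bits, is
$$\beta=(Y-2^{j-1}+1)^+-(Y-2^{j-1})^+ .$$
So, for $Z\ge0$, a layer of four neurons performs $(Y,Z)\leftarrow(Y-2^{j-1}\beta,\ 2Z+\beta)$. Starting from $Z=0$, a sequence of $b/2$ such layers splits a $b$-bit integer into its two halves. Split $X$, then split both halves in parallel, and continue until only single bits remain. Each of the $\log M$ levels uses $O(M)$ neurons.

*Routing.* Start with the value $a_{1,i}$ on wire $i$. For $g=1,\dots,k-1$, move the value on each wire $i$ to wire $\pi_g(i)$, and then multiply the value on each wire $i$ by $a_{g+1,i}$. The multiplications are absorbed into the next affine map. All values stay in $[0,1]$. An exchange of $y,y'$ controlled by a bit $\beta$ takes four neurons, since its outputs are
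$$(y-\beta)^++(y'-1+\beta)^+\qquad\text{and}\qquad (y'-\beta)^++(y-1+\beta)^+ .$$
This stage has $O(k^2)$ layers. Each has $O(M)$ neurons, including those that copy the control bits. The output is the sum of the $R$ values, which equals (3) on $I_\pi$.

There are $O(k^2M)=O(k^4R)$ neurons in all. Each hidden neuron has $O(1)$ nonzero parameters, and the output has $O(R)$. The weights depend continuously on $a$. ∎

*Proof of Theorem 2.* The derivative of $P_\pi$ at $0$ in the variables $a_{1,i_1},\dots,a_{k,i_k}$ is $\prod_{g<k}\mathbf 1[\pi_g(i_g)=i_{g+1}]$. Fix $\pi'\in Q$, and multiply the $R$ derivatives that correspond to the $R$ monomials of $P_{\pi'}$. The product is $\mathbf 1[\pi=\pi']$, and its total order is $m=kR$. These products span $\mathbb R^Q$, so
$$H_m(P,0)^{1/m}=(R!)^{(k-1)/(kR)}\ge(R/e)^{1-1/k}\ge R/(2e)=:\Lambda .$$

Choose the largest $k$ with $C_1k^42^k\le N$. For large $N$ we have $k\le\log N$ and $R=\Omega(N/k^4)$. In particular, $8ew<\Lambda$ for all $w\le\sqrt N$. By Lemma 5 and Theorem 3(b), there are $a$ and $\epsilon$ for which
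$$\operatorname{size}(\mathscr B)\ \ge\ \frac{kR^2}{128e^2w^2}\ \ge\ \frac{c\,N^2}{w^2\log^7N}.\qquad∎$$

### A.3 Proof of Theorem 3

We begin with three properties of the invariant.

**Lemma 6.** *Let $D$ be a real number, and let all maps below be $C^m$.*

*(i) Suppose that the derivatives of $f_k$ at $a$ of orders $1,\dots,m$ converge to those of $f$, and that $H_m(f_k,a)\le D$ for all $k$. Then $H_m(f,a)\le D$.*

*(ii) $H_m(f\circ\theta,a)\le H_m(f,\theta(a))$.*

*(iii) If $P$ is polynomial and $H_m(P,a)\le D$ on a set of positive measure, then $H_m(P,0)\le D$.*

*Proof.* The number $H_m(f,a)$ is the rank of a finite matrix whose entries are products of derivatives of $f$ at $a$. The condition $H_m\le D$ says that certain minors vanish. This condition passes to limits, which proves (i). For polynomial $P$, the minors are polynomials in $a$, which proves (iii).

By the chain rule, $\partial^\alpha(f\circ\theta)(a)$ is a linear combination of the vectors $\partial^\beta f(\theta(a))\in\mathbb R^Q$ with $1\le|\beta|\le|\alpha|$. The coefficients depend on $\theta$ but not on $q$. Multiplying out proves (ii). ∎

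The next lemma is the only place where the number of registers matters.

**Lemma 7.** *For each $q\in Q$, let $f_q(\theta)$ be the first coordinate of $z_S$, where*
$$z_0=0\in\mathbb R^v,\qquad z_i=\psi_{q,i}(z_{i-1},\theta_i)\in\mathbb R^v\quad(i\in[S]).$$
*Let $\bar\theta\in\mathbb R^S$. Suppose that each $\psi_{q,i}$ is $C^m$ near the point at which it is evaluated when $\theta=\bar\theta$. Then*
$$H_m(f,\bar\theta)\ \le\ \max\Big\{4ev,\ \frac{16e\,Sv^2}{m}\Big\}^m. \tag{4}$$

*Proof.* **Step 1: reductions.** Translate $\theta$ so that $\bar\theta=0$. Translate the states, separately for each $q$ and $i$, so that $\psi_{q,i}(0,0)=0$. Then replace each $\psi_{q,i}$ by its Taylor polynomial of degree $m$. None of this changes the derivatives of $f$ of orders $1,\dots,m$ at the base point.

Now replace $\psi_{q,i}(z,\theta_i)$ by $\psi_{q,i}(z,\theta_i)+\eta z$. For all small $\eta\ne0$, every Jacobian with respect to $z$ at the origin is invertible. The derivatives of $f$ depend continuously on $\eta$. By Lemma 6(i), we may therefore assume that all these Jacobians are invertible.

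**Step 2: a change of variables.** Fix $q$ and omit it from the notation. For $0\le i\le S$, put
$$\Phi_i=\psi_S(\cdot,0)\circ\dots\circ\psi_{i+1}(\cdot,0),$$
with $\Phi_S$ the identity. Each $\Phi_i$ fixes $0$ and has an analytic inverse near $0$. Let $y_i=\Phi_i(z_i)$. Then $y_0=0$, $y_S=z_S$, and for $\theta$ near $0$,
$$y_i=\Phi_i\Big(\psi_i\big(\Phi_{i-1}^{-1}(y_{i-1}),\theta_i\big)\Big).$$
Since $\Phi_{i-1}=\Phi_i\circ\psi_i(\cdot,0)$, the right side equals $y_{i-1}$ when $\theta_i=0$. Its power series thus has the form
$$y_{i,j}=y_{i-1,j}+\sum_{b\ge1}\ \sum_{\gamma\in\mathbb Z_{\ge0}^v}c_{i,j,b,\gamma}(q)\ \theta_i^{\,b}\ y_{i-1}^{\gamma}\qquad(j\in[v]). \tag{5}$$
This recursion depends on $q$ only through the coefficients. We regard each $c_{i,j,b,\gamma}$ as a vector in $\mathbb R^Q$.

**Step 3: which monomials occur.** Treat the $c_{i,j,b,\gamma}$ as indeterminates. Give $c_{i,j,b,\gamma}$ the bidegree $(b,|\gamma|)$, and extend bidegrees additively to monomials. The recursion (5) expresses each $y_{i,j}$ as a formal power series in $\theta$ without constant term. We claim that the coefficient of $\theta^\alpha$ is an integer combination of monomials of bidegree $(|\alpha|,g)$ with $g\le|\alpha|-1$.

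We use induction on $i$. A new term in (5) is the product of $c_{i,j,b,\gamma}\theta_i^b$ with $|\gamma|$ terms taken from coordinates of $y_{i-1}$. Let these have degrees $k_1,\dots,k_{|\gamma|}$ in $\theta$. The new term has degree $|\alpha|=b+\sum_sk_s$ in $\theta$, and this is also the first entry of its bidegree. The second entry is at most
$$|\gamma|+\sum_s(k_s-1)=|\alpha|-b\le|\alpha|-1 .$$
This proves the claim.

Let $\mathcal M$ be the set of monomials whose bidegree has both entries at most $m$. By the claim, every product in the definition of $H_m(f,0)$ is a linear combination of members of $\mathcal M$, evaluated in $\mathbb R^Q$. Hence $H_m(f,0)\le|\mathcal M|$.

**Step 4: counting.** Put $\xi=\min\{\frac12,\frac m{8Sv}\}$ and $\zeta=\frac1{2v}$. Give a monomial of bidegree $(b,g)$ the weight $\xi^b\zeta^g$. The total weight of the indeterminates is
$$\sum_{i,j,b,\gamma}\xi^b\zeta^{|\gamma|}=Sv\cdot\frac\xi{1-\xi}\cdot(1-\zeta)^{-v}\le Sv\cdot2\xi\cdot2\le\frac m2 .$$
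Since $(1-u)^{-1}\le e^{2u}$ for $0\le u\le\frac12$, the total weight of all monomials is
$$\prod_{i,j,b,\gamma}\big(1-\xi^b\zeta^{|\gamma|}\big)^{-1}\le e^m .$$
Every member of $\mathcal M$ has weight at least $(\xi\zeta)^m$. Therefore $|\mathcal M|\le(e/(\xi\zeta))^m$, which is (4). ∎

To pass from smooth identities to approximation, we use the following standard facts about an o-minimal structure on the real field; see [6] and [7, Section 4].

- **(O1)** Sets described by first-order formulas in definable sets are definable. In particular, partial derivatives of definable $C^1$ functions are definable.
- **(O2)** Definable sets are Borel, and a definable set of positive Lebesgue measure contains an open box.
- **(O3)** Every definable family of nonempty sets has a definable choice function.
- **(O4)** A definable function on $(0,\delta_0)$ has a limit in $[-\infty,\infty]$ at $0$.
- **(O5)** For each finite $m$, the domain of a definable map has a finite partition into definable cells such that, on each cell, the map agrees with a $C^m$ map defined on an open neighbourhood of that cell.

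**Lemma 8.** *Let $U\subset\mathbb R^p$ be an open box.*

*(i) If $U\times(0,1)$ is partitioned into finitely many definable sets, then one of them contains $U'\times(0,\delta_0)$ for some open box $U'$ and some $\delta_0>0$.*

*(ii) Let $g:U\times(0,\delta_0)\to\mathbb R$ be definable and $C^m$. Suppose that $g(a,\delta)\to0$ as $\delta\to0$, for almost every $a$. Then, for almost every $a$, we have $\partial_a^\alpha g(a,\delta)\to0$ for all $|\alpha|\le m$.*

*Proof.* (i) For each $a$, o-minimality gives a part $X$ and an integer $k$ with $\{a\}\times(0,1/k)\subset X$. For fixed $X$ and $k$, the set of such $a$ is definable. These countably many sets cover $U$, so one of them has positive measure. It contains an open box by (O2).

(ii) By induction, it suffices to treat one partial derivative $\partial_jg$. By (O4), it has a limit as $\delta\to0$ for every $a$. Suppose that this limit is nonzero on a set that is not null. After replacing $g$ by $-g$ if necessary, there is an integer $k$ for which the definable set
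$$\{a:\ \partial_jg(a,\delta)>1/k\ \text{ for all }0<\delta<\delta_0/k\}$$
has positive measure. By (O2), it contains an open box.

By Fubini's theorem, this box contains two points $a,a'$ at which $g\to0$ and which differ only in coordinate $j$, say with $a_j'>a_j$. The mean value theorem gives $g(a',\delta)-g(a,\delta)\ge(a'_j-a_j)/k$ for all small $\delta$. This is a contradiction. ∎

*Proof of Theorem 3(a).* The function $a\mapsto\inf_\theta\operatorname{dist}(F_a,G_\theta)$ is continuous. Suppose that its zero set $\Omega_0$ has positive measure.

**Step 1: fixing the inputs.** Consider the definable set
$$Z=\Big\{(a,(x_q))\in\Omega\times\prod_{q\in Q}I_q\ :\ \forall\delta>0\ \ \exists\theta\ \ \forall q\quad |G_\theta(x_q)-P_q(a)|<\delta\Big\}.$$
If $a\in\Omega_0$, some sequence of functions $G_\theta$ converges to $F_a$ in measure, so a subsequence converges almost everywhere. Hence $(a,(x_q))\in Z$ for almost every $(x_q)$. By Fubini's theorem, there is one tuple $(x_q)$ for which the set of $a$ with $(a,(x_q))\in Z$ has positive measure. By (O2), this set contains an open box $U$.

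Fix this tuple and put $\Gamma(\theta)=(G_\theta(x_q))_{q\in Q}$. By (O3), there is a definable map $\theta:U\times(0,1)\to\mathbb R^S$ with
$$\|\Gamma(\theta(a,\delta))-P(a)\|_\infty<\delta . \tag{6}$$

**Step 2: making the computation smooth.** Let $z_{q,i}(a,\delta)$ be the state after step $i$, on input $x_q$ with parameters $\theta(a,\delta)$. Apply (O5) to $\theta$ and to each map $\psi_i(x_q,\cdot,\cdot)$. Partition $U\times(0,1)$ according to the cell containing $(a,\delta)$ and the cells containing the points $(z_{q,i-1}(a,\delta),\theta_i(a,\delta))$. By Lemma 8(i), one part contains a set $U'\times(0,\delta_0)$.

On this set $\theta$ is $C^m$. Moreover, each $\psi_i(x_q,\cdot,\cdot)$ is evaluated within a single cell, where it agrees with a $C^m$ map $\psi_{q,i}$ defined on an open neighbourhood of the cell. Let $f$ be built from these maps as in Lemma 7. Then $f$ is defined and $C^m$ near every $\theta(a,\delta)$ with $(a,\delta)\in U'\times(0,\delta_0)$, and $\Gamma\circ\theta=f\circ\theta$ on this set.

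Let $D$ be the right side of (4). Lemma 6(ii) and Lemma 7 give
$$H_m\big(\Gamma\circ\theta(\cdot,\delta),\,a\big)\le D\qquad\text{for all }a\in U',\ 0<\delta<\delta_0 .$$

**Step 3: passing to the limit.** By (6), Lemma 8(ii) applies to each coordinate of $\Gamma\circ\theta-P$. So for almost every $a\in U'$, the derivatives of $\Gamma\circ\theta(\cdot,\delta)$ at $a$, up to order $m$, converge to those of $P$. Lemma 6(i) gives $H_m(P,a)\le D$ for these $a$, and Lemma 6(iii) gives $H_m(P,0)\le D$.

The assumptions on $v$ and $S$ say that $D<\Lambda^m$. This contradicts $H_m(P,0)\ge\Lambda^m$. ∎

*Proof of Theorem 3(b).* We may assume $\Lambda>8e$, since otherwise no $w$ qualifies. First let $n=1$.

Fix an architecture of width at most $w$, together with the positions of its $S\ge1$ nonzero parameters. It is a tame program with $2w$ registers and $S$ steps. Indeed, $w$ registers hold the outputs of the previous layer, and the other $w$ accumulate the pre-activations of the current layer. Each step adds one bias, or one weight times the input or a stored value, to one accumulator. Applying $\sigma$ and moving or clearing registers involves no parameter, so these operations are merged into an adjacent step.

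Suppose that $8ew<\Lambda$ and $S<m\Lambda/(64ew^2)$. By part (a) with $v=2w$, almost every $F_a$ has positive distance from all networks with this architecture and pattern.

A network that computes a nonconstant function has a nonzero weight in every layer, so its depth is at most its size. Hence finitely many choices of $w$, architecture and pattern cover all nonconstant networks that obey these two inequalities.

It remains to treat constant functions. Since $H_m(P,0)>1$, the polynomials $P_q$ are not all equal. So almost every $F_a$ takes different constant values on two of the intervals, and it has positive distance from the set of all constants.

Taking the minimum of finitely many positive distances, we obtain for almost every $a$ a number $\epsilon>0$ with the following property. Whenever $8ew<\Lambda$, every one-input network of width at most $w$ at distance less than $\epsilon$ from $F_a$ has size at least $m\Lambda/(64ew^2)$.

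Now let $n$ be arbitrary, and suppose that $\operatorname{dist}(F_a,F_{\mathscr B})<\epsilon$. By Fubini's theorem, we can fix $x_2,\dots,x_n$ so that the resulting one-input network $\mathscr B'$ is at distance less than $\epsilon$ from $F_a$. The fixed coordinates are absorbed into the biases of the first layer, which does not increase the size. Each layer of $\mathscr B'$ has at most $w(w+1)\le2w^2$ parameters. Therefore
$$\min\big\{\operatorname{size}(\mathscr B),\ 2w^2\operatorname{depth}(\mathscr B)\big\}\ \ge\ \operatorname{size}(\mathscr B')\ \ge\ \frac{m\Lambda}{64e\,w^2}.\qquad∎$$
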